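# Limit sets of a two timescale primal-dual recursion with Markov noise: inscribed boxes for generic polyhedral problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Yaji and Bhatnagar showed that the faster iterates of a stable two timescale stochastic recursive inclusion approach an attracting set $\lambda(y^*)$ when the slower iterates approach $y^*$. To solve a constrained convex problem approximately, they shrink this set to a point by a fixed quadratic regularization. We study their primal-dual recursion when this regularization is removed.

The step sizes $a(n)$ and $b(n)$ are proportional to $n^{-\alpha}$ and $n^{-\beta}$, with $1/2<\alpha<\beta\le1$. The Markov noise is finite and irreducible with a locally Lipschitz kernel, and the additive noise is i.i.d. and nondegenerate with finite fourth moment. The iterates are assumed bounded. We verify this for the penalized objective when the constraint matrix does not depend on the state.

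For a polyhedral objective with a unique minimizer and almost every affine constraint, the limit set of the primal iterates is almost surely a nontrivial box, centered at the solution and inscribed in $\lambda(y^*)$. The box belongs to a finite list determined by the averaged problem, and the empirical distribution converges to a product of arcsine laws. A regularization with $a(n)\epsilon(n)=c/n$ restores convergence if and only if $c>(\beta-\alpha)/2$. In every dimension we also give an example whose limit set is the whole set permitted by the theorem of Yaji and Bhatnagar.

## 1 Introduction

A two timescale stochastic recursive inclusion with Markov noise is a pair of recursions

$$
\begin{aligned}
Y_{n+1}-Y_n-b(n)M^{(2)}_{n+1}&\in b(n)H_2(X_n,Y_n,S^{(2)}_n),\\
X_{n+1}-X_n-a(n)M^{(1)}_{n+1}&\in a(n)H_1(X_n,Y_n,S^{(1)}_n),
\end{aligned}\tag{1}
$$

with $b(n)/a(n)\to0$. Borkar [8] treated Lipschitz drifts with a unique faster equilibrium. Set-valued drifts were admitted in [19], and Markov noise in [16]. Yaji and Bhatnagar [21] allow both. They assume that the averaged faster dynamics with $y$ frozen has a globally attracting set $\lambda(y)$, and that the resulting slower differential inclusion (DI) has a globally attracting set $\mathcal Y$. For bounded iterates, under regularity conditions, they prove that

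$$
(X_n,Y_n)\to\bigcup_{y\in\mathcal Y}\lambda(y)\times\{y\}\quad\text{almost surely.}\tag{2}
$$

Their application is the problem

$$
\min_{x\in\mathbb R^{d_1}}J_\mu(x)\quad\text{subject to}\quad C_\mu x=w_\mu\in\mathbb R^{d_2}.\tag{3}
$$

Here $J_\mu$, $C_\mu$ and $w_\mu$ are the averages of convex functions $J(\cdot,s)$, matrices $C(s)$ and vectors $w(s)$ under the unknown stationary law $\mu$ of a Markov chain. The recursion is

$$
\begin{aligned}
Y_{n+1}&=Y_n+b(n)\big(C(S_n)X_n-w(S_n)\big),\\
X_{n+1}&=X_n-a(n)\big(g_n+C(S_n)^TY_n+\epsilon(n)X_n+M_{n+1}\big),\qquad g_n\in\partial J(X_n,S_n).
\end{aligned}\tag{4}
$$

In [21] the objective also carries a penalty outside a large ball, which we regard as part of $J$, and $\epsilon(n)$ is a positive constant. This constant makes $\lambda(y)$ a single point, so that (2) identifies the limit. It also changes the problem being solved.

When $\epsilon(n)=0$, the set $\lambda(y^*)$ of Lagrangian minimizers at the dual solution can be large, and (2) does not say where in it the iterates go. The slower recursion accumulates the constraint violation, so one might hope that it steers $X_n$ to the feasible point of $\lambda(y^*)$. We show that it can instead drive $X_n$ out to the boundary.

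For example, consider minimizing $|x_1|+|x_2|$ subject to $2x_1+x_2=2$, with the penalty outside a ball of radius greater than $2$. The solution is $(1,0)$. Under our step size and noise assumptions, and from every initial point, the limit set of $X_n$ is almost surely the segment $[0,2]\times\{0\}$.

### 1.1 Contributions and comparison with earlier work

Assumptions (B1)–(B5) of Section 3 ask for power law step sizes, regular and nondegenerate noise, bounded iterates, and a nondegenerate flat piece of the Lagrangian at the solution. Under them we prove the following.

1. **A new mean field.** In rotating coordinates and on the timescale $\log n$, the iterates track the DI $\dot\zeta\in\kappa\zeta-N_{\mathcal R}(\zeta)$. The convex body $\mathcal R$ consists of the harmonic oscillations that fit inside $\lambda(y^*)$ (Proposition 5.6).
2. **Lower bounds.** Without regularization, $X_n$ almost surely accumulates on the relative boundary of $\lambda(y^*)$. Its time-averaged squared error is bounded below by a geometric constant. The dual error has exact order $n^{-(\beta-\alpha)/2}$ in the sense of the upper limit, which is always slower than $n^{-1/4}$.
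3. **The exact limit set.** Under the further condition (B6), the limit set is an inscribed box from a finite list, and the empirical law converges to a product of arcsine laws. Both (B5) and (B6) hold for generic polyhedral problems (Theorem 3.1 and Proposition 6.1).
4. **The regularization needed.** If $a(n)\epsilon(n)=c/n$, the preceding two conclusions persist for $c<(\beta-\alpha)/2$. The primal iterates converge exactly when $c>(\beta-\alpha)/2$.

It follows that (2) cannot be improved even for convex problems with Lipschitz drifts, a unique saddle point and i.i.d. noise (Theorem 6.3). On a scalar example we also show that no other deterministic two timescale schedule gives convergence without regularization (Proposition 6.4).

Borkar [9] refines the general theory by averaging over invariant measures of the faster flow. Here every point of $\lambda(y^*)$ is a faster equilibrium, so every law on $\lambda(y^*)$ is invariant. Our theorem reduces this family to a finite list.

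It is well known that descent-ascent can oscillate. He, Xu and Yuan [13] give counterexamples with fixed steps, and Holding and Lestas [15] show that the limiting trajectories of the single timescale flow solve linear equations. That flow is Lyapunov stable, so its oscillations are small when it starts near the solution. Our list of amplitudes does not depend on the starting point. Bailey and Piliouras [4] prove divergence to the boundary for multiplicative weights, an effect of discretization. Here the discretization errors are summable.

The closest two timescale analysis is that of An and Lu [1]. They rescale by the square root of the step size ratio and average the rotation, for quadratic games at a fixed ratio. Baelde [3] studies instability of a linearized primal-dual loop in a periodic environment. In our setting the growth comes from the decay of $b(n)/a(n)$ itself, and the limit is determined by the nonsmooth boundary of $\lambda(y^*)$. We know of no earlier identification of this limit.

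Our negative results concern the iterates themselves. Averaging them [17] is a known remedy, as is anchoring on a single timescale [20].

### 1.2 Overview of the analysis and organization

Inside $\lambda(y^*)$, recursion (4) is a harmonic oscillator with time step $\sqrt{a(n)b(n)}$. Its stiffness $b(n)/a(n)$ decreases slowly, so the classical adiabatic invariant [2] predicts an amplitude growing like $(a(n)/b(n))^{1/4}$.

The difficulty is to average the contacts with the boundary, where the drift is set-valued and noisy. We avoid describing these contacts. Instead we compare the iterates with every oscillation that fits inside $\lambda(y^*)$. The resulting inequalities determine the limit dynamics, as in Bénilan's notion of integral solution [6].

The Markov noise is handled by the Poisson equation, as in [7]. The exclusion of zero amplitude follows the ideas of Pemantle [18] and of Brandière and Duflo [10].

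Section 2 collects background. Section 3 states the assumptions and the main theorem. Section 4 studies the mean field, and Section 5 analyzes the recursion. Section 6 treats polyhedral problems and the examples, and Section 7 lists open questions.

## 2 Background

### 2.1 Projected dynamics and asymptotic pseudotrajectories

Let $\mathcal R$ be a compact convex subset of a Euclidean space $V$. Its normal cone at $\xi\in\mathcal R$ is
$$N_{\mathcal R}(\xi)=\{\eta\in V:\langle\eta,\xi'-\xi\rangle\le0\text{ for all }\xi'\in\mathcal R\}.$$
For $\kappa\in\mathbb R$, the DI

$$
\frac{d\zeta}{d\tau}\in\kappa\zeta-N_{\mathcal R}(\zeta)\tag{5}
$$

has a unique Lipschitz solution $\Phi_\tau\xi\in\mathcal R$, $\tau\ge0$, from each $\xi\in\mathcal R$ [11, Ch. III]. Monotonicity of the normal cone gives

$$
\|\Phi_\tau\xi-\Phi_\tau\xi'\|\le e^{\kappa\tau}\|\xi-\xi'\|.\tag{6}
$$

The two-sided derivative of a curve in $\mathcal R$ is orthogonal to the normal cone. Hence solutions satisfy

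$$
\kappa\frac d{d\tau}\|\zeta\|^2=2\|\dot\zeta\|^2\quad\text{a.e.}\tag{7}
$$

A continuous $\bar\zeta:[0,\infty)\to\mathcal R$ is an *asymptotic pseudotrajectory* (APT) of (5), in the sense of [5], if for every $T>0$
$$\lim_{\tau\to\infty}\sup_{0\le q\le T}\|\bar\zeta(\tau+q)-\Phi_q\bar\zeta(\tau)\|=0 .$$
By (6), it suffices that every sequence of shifts $\bar\zeta(\tau_j+\cdot)$ with $\tau_j\to\infty$ has a subsequence converging locally uniformly to a solution.

### 2.2 Martingales and summation by parts

We use the following standard facts. For the first two, see [12, Ch. 2].

- A series of martingale differences converges a.s. on the event where its conditional variances are summable. By stopping, finite conditional moments suffice.
- If martingale differences satisfy $\mathbb E[\|\Delta_{k+1}\|^4\mid\mathscr F_k]\le c_k^4$ with deterministic $c_k$, then Burkholder's and Minkowski's inequalities give $\mathbb E[\|\sum_{k\ge n}\Delta_{k+1}\|^4\mid\mathscr F_n]\le K(\sum_{k\ge n}c_k^2)^2$.
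- For $Z\ge0$, the Paley–Zygmund inequality gives $\mathbb P(Z\ge\frac12\mathbb EZ)\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$.
- For positive monotone weights $c_k$, Abel's inequality bounds $\|\sum_{k=n}^mc_kx_k\|$ by $\max_kc_k$ times the largest norm of a sum of consecutive $x_k$ in this range.

## 3 Recursion and assumptions

We study (4) for $n\ge1$, with $d_2\ge1$. The variables $X_n,Y_n,S_n,g_n,M_n$ are adapted to a filtration $\{\mathscr F_n\}$. Put
$$L(x,y,s)=J(x,s)+\langle y,C(s)x-w(s)\rangle.$$
Let $L(x,y)$ be its $\mu$-average, and let $\lambda(y)=\arg\min L(\cdot,y)$.

**(B1)** The state space $\mathcal S$ is finite, and each $J(\cdot,s):\mathbb R^{d_1}\to\mathbb R$ is convex and coercive. We have $\mathbb P(S_{n+1}=s\mid\mathscr F_n)=\Pi_{X_n}(S_n,s)$. The matrices $\Pi_x$ are irreducible, locally Lipschitz in $x$, and have a common stationary law $\mu$.

**(B2)** We have $a(n)=a_0n^{-\alpha}$, $b(n)=b_0n^{-\beta}$ and $a(n)\epsilon(n)=c/n$, where $a_0,b_0>0$, $c\ge0$ and $\frac12<\alpha<\beta\le1$.

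**(B3)** The $M_n$ are identically distributed and centered, with finite fourth moment and nonsingular covariance. Each $M_{n+1}$ is independent of $\mathscr F_n\vee\sigma(S_{n+1})$.

**(B4)** Almost surely, $\sup_n(\|X_n\|+\|Y_n\|)<\infty$.

**(B5)** There is a pair $(x^*,y^*)$ with $C_\mu x^*=w_\mu$ and $x^*\in\lambda(y^*)$. With $\Lambda=\lambda(y^*)-x^*$ and $E=\operatorname{span}\Lambda$,

- (i) $0$ is an interior point of $\Lambda$ in $E$;
- (ii) $C_\mu$ maps $E$ bijectively onto $\mathbb R^{d_2}$;
- (iii) for some $\gamma>0$, the function $\ell(u)=L(x^*+u,y^*)-L(x^*,y^*)$ satisfies $\ell(u)\ge\gamma\operatorname{dist}(u,E)$.

Assumption (B4) is assumption (A8) of [21]. Proposition 6.2 gives a sufficient condition for it. Assumption (B5) is the analogue of nondegeneracy in linear programming. The function $\ell$ is nonnegative and vanishes exactly on $\Lambda$, and

$$
L(x^*+u,y)=L(x^*,y^*)+\ell(u)+\langle y-y^*,C_\mu u\rangle.\tag{8}
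$$

Thus $x^*$ and $y^*$ are the unique primal and dual solutions. Let $r_0$ be the distance from $0$ to the relative boundary of $\Lambda$. It is positive by (B5)(i) and finite by coercivity.

By the singular value decomposition, there are orthonormal bases $\{f_i\}$ of $E$ and $\{f_i'\}$ of $\mathbb R^{d_2}$ with $C_\mu f_i=\sigma_if_i'$ and $\sigma_i>0$. For $r\in[0,\infty)^{d_2}$ define

$$
\operatorname{Box}(r)=\Big\{\sum_ip_if_i:|p_i|\le r_i\Big\},\qquad
\mathcal A=\{r\in[0,\infty)^{d_2}:\operatorname{Box}(r)\subseteq\Lambda\}.
$$

Call $r\in\mathcal A$ *critical* if $\langle r,r'-r\rangle\le0$ for all $r'\in\mathcal A$. This is the first order condition for maximizing the diagonal of a box contained in $\Lambda$. Some $r_i$ may be zero. The last part of the main theorem uses one more assumption.

**(B6)** The $\sigma_i$ are linearly independent over $\mathbb Q$, and $\mathcal A$ is a polytope.

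**Theorem 3.1** [limit set]. *Assume (B1)–(B5), and put $c_*=(\beta-\alpha)/2$. Almost surely, $\|Y_n-y^*\|=O(n^{-c_*})$ and the following hold.*

*(i) If $c>c_*$, then $X_n\to x^*$.*

*(ii) If $c\le c_*$, then $X_n$ does not converge, and $\limsup_n n^{c_*}\|Y_n-y^*\|>0$.*

*(iii) If $c<c_*$, then $X_n$ has a limit point on the relative boundary of $\lambda(y^*)$, and*
$$\liminf_{n\to\infty}\frac1n\sum_{k\le n}\|X_k-x^*\|^2\ge\frac{r_0^2}2 .$$

*(iv) If $c<c_*$ and (B6) holds, then there are finitely many critical vectors. For a possibly random critical $r\ne0$, the limit set of $X_n$ equals $x^*+\operatorname{Box}(r)$. Moreover, $\frac1n\sum_{k\le n}\delta_{X_k}$ converges weakly to the law, for this $r$, of*
$$x^*+\sum_ir_i\cos(\varphi_i)f_i,$$
*where the $\varphi_i$ are independent and uniform on $[0,2\pi]$.*

## 4 The mean field and its properties

Let $P$ be the orthogonal projection onto $E$, and write $u^\perp=u-Pu$. On $\mathbb R^{d_1}\times\mathbb R^{d_2}$ define
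$$W(u,v)=(-PC_\mu^Tv,\;C_\mu Pu),\qquad U_t=e^{tW},\qquad \operatorname{pr}(u,v)=u.$$
The operator $W$ is skew-symmetric. For $z=(u,v)$, introduce the complex coordinates
$$z^{(i)}=\langle f_i,u\rangle+\mathrm i\langle f_i',v\rangle.$$
Then $U_t$ multiplies $z^{(i)}$ by $e^{\mathrm i\sigma_it}$ and leaves $u^\perp$ unchanged. Write $r(z)=(|z^{(i)}|)_i$.

Let $G$ be the closure of $\{U_t:t\ge0\}$. It is a closed subsemigroup of the orthogonal group, hence a compact group. From now on, (5) is taken with

$$
V=E\times\mathbb R^{d_2},\qquad
\mathcal R=\{\xi\in V:\operatorname{pr}(G\xi)\subseteq\Lambda\},\qquad
\kappa=\frac{c_*-c}2 .
$$

We write $\partial\mathcal R$ for the boundary of $\mathcal R$ in $V$.

**Lemma 4.1** [admissible oscillations].

*(i) The set $\mathcal R$ is compact, convex and $G$-invariant, and contains the ball of radius $r_0$ about $0$ in $V$. If $\xi\in\partial\mathcal R$, then $\operatorname{pr}(G\xi)$ meets the relative boundary of $\Lambda$.*

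*(ii) Under (B6), $\operatorname{pr}(G\xi)=\operatorname{Box}(r(\xi))$ for $\xi\in V$, and there are finitely many critical vectors. If also $\kappa>0$, then $\xi\in\mathcal R$ is an equilibrium of (5) exactly when $r(\xi)$ is critical.*

**Proof.** (i) Closedness, convexity, invariance and the inclusion of the ball follow from the definition.

For boundedness, convexity and coercivity give $J_\mu(x^*+u)\ge\delta\|u\|-K$ for some $\delta,K>0$. Let $\xi\in\mathcal R$. The curve $\operatorname{pr}U_t\xi$ has time average zero, and $J_\mu$ is affine on $\lambda(y^*)$. So $J_\mu(x^*+\operatorname{pr}U_t\xi)$ has time average $J_\mu(x^*)$. This bounds the time average of $\|\operatorname{pr}U_t\xi\|$, which is at least $\frac2\pi\max_i|\xi^{(i)}|$.

If the compact set $\operatorname{pr}(G\xi)$ lies in the relative interior of $\Lambda$, then a neighborhood of $\xi$ in $V$ lies in $\mathcal R$. This proves the last claim.

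(ii) By Kronecker's theorem, $G$ consists of all independent rotations of the complex coordinates. This gives the formula for $\operatorname{pr}(G\xi)$, and $\mathcal R=\{\xi\in V:r(\xi)\in\mathcal A\}$. Aligning phases yields
$$\max_{\xi'\in\mathcal R}\langle\xi,\xi'\rangle=\max_{r'\in\mathcal A}\langle r(\xi),r'\rangle .$$
Hence $\xi\in N_{\mathcal R}(\xi)$ exactly when $r(\xi)$ is critical.

A critical vector in the relative interior of a face of $\mathcal A$ is orthogonal to that face. It is therefore the point nearest to $0$ in the affine hull of the face. So each face accounts for at most one critical vector. ∎

**Lemma 4.2** [limits of APTs]. *Let $\bar\zeta$ be an APT of (5).*

*(i) If $\kappa<0$, then $\bar\zeta(\tau)\to0$.*

*(ii) If $\kappa>0$, then either $\bar\zeta(\tau)\to0$ or $\operatorname{dist}(\bar\zeta(\tau),\partial\mathcal R)\to0$.*

*(iii) If $\kappa>0$ and (B6) holds, then $r(\bar\zeta(\tau))$ converges to a critical vector.*

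**Proof.** (i) Apply (6) with $\xi'=0$.

(ii) Let $\mathsf m$ be the Minkowski functional of $\mathcal R$ in $V$. Along a solution, $\mathsf m\le1$, and $\mathsf m$ grows at exponential rate $\kappa$ whenever it is below $1$. Therefore
$$\mathsf m(\Phi_q\xi)=\min\{1,e^{\kappa q}\mathsf m(\xi)\}.$$
Suppose that $\mathsf m(\bar\zeta(\tau))\ge\delta$ for some $\delta\in(0,1)$ and arbitrarily large $\tau$. Choose $T$ with $e^{\kappa T}\delta\ge1$. From a sufficiently late such $\tau$, the APT property gives inductively $\mathsf m(\bar\zeta(\tau+jT))\ge\delta$ for all $j\ge0$. It then gives $\mathsf m(\bar\zeta)\to1$ uniformly on $[\tau+(j+1)T,\tau+(j+2)T]$ as $j\to\infty$.

(iii) Let $\eta<\limsup\|\bar\zeta(\tau)\|$ differ from the finitely many norms of equilibria. By (7), $\|\Phi_1\xi\|>\eta$ whenever $\|\xi\|\ge\eta$, and the margin is uniform by compactness. From a late time $\tau$ with $\|\bar\zeta(\tau)\|\ge\eta$, we thus get $\|\bar\zeta(\tau+j)\|\ge\eta$ for all integers $j\ge0$. The norm is nondecreasing along solutions, so $\liminf\|\bar\zeta(\tau)\|\ge\eta$.

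Hence $\|\bar\zeta(\tau)\|$ converges. The solution starting from any limit point has constant norm, and is an equilibrium by (7). The continuous curve $r(\bar\zeta(\tau))$ therefore has all its limit points in a finite set, and so it converges. ∎

## 5 Recursion analysis

Assume (B1)–(B5) throughout this section. Constants $K$, and those implicit in $O(\cdot)$, may depend on the sample path unless stated otherwise.

### 5.1 Preliminaries

Define
$$h_k=\sqrt{b(k)/a(k)},\qquad\theta_k=\sqrt{a(k)b(k)},\qquad t_n=\sum_{k<n}\theta_k,$$
and
$$u_k=X_k-x^*,\qquad v_k=\frac{Y_k-y^*}{h_k},\qquad z_k=(u_k,v_k),\qquad\zeta_k=U_{-t_k}z_k .$$
By (B2), $1/k=o(\theta_k)$ and $\theta_k=o(a(k))$, and $t_n$ is asymptotic to a multiple of a positive power of $n$. Also $h_k/h_{k+1}=1+c_*/k+O(k^{-2})$.

Put $\nu=\alpha-\frac12$ and $\omega_k=a(k)^2(1+\|M_{k+1}\|^2)$. The strong law of large numbers, applied on dyadic blocks, gives $\sum_{k\ge n}\omega_k=O(n^{-2\nu})$. We also have $a(n)=O(n^{-2\nu})$.

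**Lemma 5.1** [Markov noise]. *Let $\phi_k$ be $\mathscr F_k$-measurable vector-valued functions on $\mathcal S$ with $\mu$-mean zero. Put*
$$\psi_k=(I-\Pi_{X_k}+\mathbf 1\mu)^{-1}\phi_k,\qquad D_{k+1}=\psi_k(S_{k+1})-(\Pi_{X_k}\psi_k)(S_k).$$
*The $D_{k+1}$ are martingale differences, and $\|D_{k+1}\|\le K\|\phi_k\|$ with $K$ determined by a bound on $\|X_k\|$. If $\|\phi_k\|=O(k^{-\iota}a(k))$ and $\|\phi_{k+1}-\phi_k\|=O(k^{-\iota}\omega_k)$ for some $\iota\ge0$, then*
$$\sum_{k\ge n}\big(\phi_k(S_k)-D_{k+1}\big)=O(n^{-\iota-2\nu}).$$

The proof is in Appendix A.

**Lemma 5.2** [comparison]. *Let $(x_k,y_k)$ be adapted and a.s. bounded, with increments $O(a(k)(1+\|M_{k+1}\|))$. Then*

$$
\begin{aligned}
\|X_{k+1}-x_k\|^2+\frac{\|Y_{k+1}-y_k\|^2}{h_k^2}\le{}&\|X_k-x_k\|^2+\frac{\|Y_k-y_k\|^2}{h_k^2}-\frac{2c}k\langle X_k,X_k-x_k\rangle\\
&-2a(k)\big[L(X_k,y_k)-L(x_k,Y_k)\big]+e_k .
\end{aligned}\tag{9}
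$$

*Here $e_k=\Delta_{k+1}+e_k'$, where $\sum_{k\ge n}e_k'=O(n^{-2\nu})$ and $\Delta_{k+1}$ is a martingale difference with conditional variance*
$$O\big(a(k)^2(\|X_k-x_k\|^2+\|Y_k-y_k\|^2)\big).$$
*In particular, $\sum e_k$ converges a.s.*

**Proof.** Expand the two squares using (4). The second order terms are $O(\omega_k)$. For the first order terms use $b(k)/h_k^2=a(k)$ and
$$
\begin{aligned}
\langle g_k+C(S_k)^TY_k,X_k-x_k\rangle&\ge L(X_k,Y_k,S_k)-L(x_k,Y_k,S_k),\\
\langle C(S_k)X_k-w(S_k),Y_k-y_k\rangle&=L(X_k,Y_k,S_k)-L(X_k,y_k,S_k).
\end{aligned}
$$
This gives (9) with
$$e_k=\phi_k(S_k)-2a(k)\langle M_{k+1},X_k-x_k\rangle+O(\omega_k),$$
where $\phi_k$ is the function $s\mapsto-2a(k)[L(X_k,y_k,s)-L(x_k,Y_k,s)]$ minus its $\mu$-mean.

Each $L(\cdot,\cdot,s)$ is locally Lipschitz. Hence $\|\phi_k\|=O(a(k)(\|X_k-x_k\|+\|Y_k-y_k\|))$ and $\|\phi_{k+1}-\phi_k\|=O(\omega_k)$. Apply Lemma 5.1 with $\iota=0$. ∎

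### 5.2 Slower timescale recursion analysis

**Lemma 5.3** [dual rate]. *Almost surely, $\{v_n\}$ is bounded.*

**Proof.** By (B5), there are a finite set $\mathcal P\subset\Lambda$ and $\delta>0$ such that $\min_{p\in\mathcal P}\langle y,C_\mu p\rangle\le-\delta\|y\|$ for all $y$.

Write $\eta_k=\|Y_k-y^*\|$, and let $n^+$ be the first index with $t_{n^+}\ge t_n+1$. Then $n^+/n\to1$ and $\sum_{n\le k<n^+}b(k)=(1+o(1))h_n$. In particular, $\|Y_k-Y_n\|\le Kh_n$ for $n\le k\le n^+$.

For $p\in\mathcal P$, apply (9) with the constant sequence $(x^*+p,y^*)$. Using (8) and $\ell\ge0$, we get
$$
\eta_{k+1}^2-\eta_k^2\le2b(k)\langle Y_k-y^*,C_\mu p\rangle+h_k^2\Big(\|u_k-p\|^2-\|u_{k+1}-p\|^2+\frac Kk+e_k\Big).
$$
Sums of the last bracket over subintervals of $[n,n^+)$ are bounded, uniformly in $n$ and $p$. Sum over $[n,n^+)$, use Abel's inequality, and choose the best $p$ for $Y_n-y^*$. For large $n$ this gives
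$$\eta_{n^+}^2\le\eta_n^2-\delta h_n\eta_n+Kh_n^2 .$$

Put $R=2K/\delta$ and $R'=2(R+K)$. If $\eta_n\ge Rh_n$, then $\eta_{n^+}\le\eta_n-\delta h_n/4$. Otherwise $\eta_{n^+}\le(R+K)h_n\le R'h_{n^+}$. Since $h_n-h_{n^+}=o(h_n)$, in both cases and for large $n$
$$\eta_{n^+}-R'h_{n^+}\le\max\{0,\ \eta_n-R'h_n-\delta h_n/8\}.$$
Along the indices $n,n^+,n^{++},\dots$, the values of $h$ have infinite sum, because $\sum b(k)=\infty$. So eventually $\eta\le R'h$ at these indices. The bound $\|Y_k-Y_n\|\le Kh_n$ covers the indices in between. ∎

### 5.3 Faster timescale recursion analysis: the asymptotic pseudotrajectory

Define the affine map $B(u,v)=(-c(u+x^*),\,c_*v)$.

**Lemma 5.4** [comparison with an oscillation]. *For each $\xi\in\mathcal R$, almost surely and for all large $k$,*

$$
\|\zeta_{k+1}-\xi\|^2\le\|\zeta_k-\xi\|^2-a(k)\ell(u_k)+\frac2k\langle U_{-t_k}B(z_k),\zeta_k-\xi\rangle+e_k^\xi,\tag{10}
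$$

*where $\sum_ke_k^\xi$ converges.*

**Proof.** Write $\xi_k=U_{t_k}\xi=(p_k,q_k)$, so that $\|\zeta_k-\xi\|=\|z_k-\xi_k\|$. Apply (9) with $x_k=x^*+p_k$ and $y_k=y^*+h_kq_k$. Its left side is $\|z_k'-\xi_k\|^2$, where $z_k'=(u_{k+1},(Y_{k+1}-y^*)/h_k)$.

By Lemma 5.3,
$$z_{k+1}-\xi_{k+1}=z_k'-\xi_k+\Big(0,\frac{c_*}kv_k\Big)-\theta_kW\xi_k+O(a(k)^2).$$
Also $z_k'-z_k=O(a(k)(1+\|M_{k+1}\|))$ and $\langle W\xi_k,\xi_k\rangle=0$. Hence
$$\|z_{k+1}-\xi_{k+1}\|^2=\|z_k'-\xi_k\|^2+\frac{2c_*}k\langle v_k,v_k-q_k\rangle-2\theta_k\langle W\xi_k,z_k\rangle+O(\omega_k).$$

Since $p_k\in\Lambda$, equation (8) gives
$$a(k)[L(X_k,y_k)-L(x_k,Y_k)]=a(k)\ell(u_k)+\theta_k\big(\langle q_k,C_\mu u_k\rangle-\langle v_k,C_\mu p_k\rangle\big).$$
On the other hand,
$$\theta_k\langle W\xi_k,z_k\rangle=\theta_k\big(-\langle q_k,C_\mu Pu_k\rangle+\langle v_k,C_\mu p_k\rangle\big).$$
The sum of these two quantities is $a(k)\ell(u_k)+\theta_k\langle q_k,C_\mu u_k^\perp\rangle$. By (B5)(iii) and $\theta_k=o(a(k))$, it is at least $\frac12a(k)\ell(u_k)$ for large $k$. The two terms of order $1/k$ combine into the term involving $B$. ∎

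Fix a sample path on which (10) holds for a countable dense set of $\xi$. Summing (10), and using finite nets of $\mathcal R$, we obtain

$$
\|\zeta_m-\xi\|^2+\sum_{k=n}^{m-1}a(k)\ell(u_k)\le\|\zeta_n-\xi\|^2+K\log\frac mn+o(1).\tag{11}
$$

The error tends to zero as $n\to\infty$, uniformly in $m\ge n$ and $\xi\in\mathcal R$.

**Lemma 5.5** [confinement and slow variation]. *Almost surely:*

*(i) $\operatorname{dist}(\zeta_n,\mathcal R)\to0$.*

*(ii) $\|\zeta_m-\zeta_n\|\le K\sqrt{\log(m/n)}+o(1)$, uniformly in $m\ge n$.*

*(iii) For every continuous function $F$, real $\sigma\ne0$ and $T>1$,*
$$\max_{n\le m\le Tn}\Big|\sum_{k=n}^m\frac{F(\zeta_k)e^{\mathrm i\sigma t_k}}k\Big|\to0,\qquad\frac1n\sum_{k\le n}F(\zeta_k)e^{\mathrm i\sigma t_k}\to0 .$$

**Proof.** (i) By (11), it suffices to find, for each large $m$, an index $n\le m$ with $n/m\to1$ and $\operatorname{dist}(\zeta_n,\mathcal R)\to0$.

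Put $T_m=\lfloor t_m^{1/3}\rfloor$. Take $T_m$ consecutive blocks of indices ending at $m$, each of length $T_m+o(1)$ in the time $t$. All their indices are $(1-o(1))m$. The decreases of $\|\zeta\|^2$ over the blocks have bounded sum. So some block $[n,n']$ satisfies
$$\|\zeta_n\|^2-\|\zeta_{n'}\|^2\le K/T_m .$$

Apply (11) with $\xi=0$ on $[n,k]$ and on $[k,n']$. Uniformly on this block,
$$\|\zeta_k\|^2=\|\zeta_n\|^2+o(1),\qquad\sum_{n\le k<n'}a(k)\ell(u_k)=o(1).$$
Inequality (11) now gives $\langle\zeta_n-\zeta_k,\xi\rangle\le o(1)$ for all $\xi\in\mathcal R$. Since $\mathcal R$ contains a ball of $V$, the $V$-component of $\zeta_k-\zeta_n$ is $o(1)$.

Consequently $\|u_k^\perp\|=\|u_n^\perp\|+o(1)$. The sum of $a(k)$ over the block tends to infinity, so (B5)(iii) forces $u_k^\perp=o(1)$. Thus $z_k=U_{t_k-t_n}z_n+o(1)$ uniformly on the block.

Let $z\in V$ be a limit point of these $z_n$. We have $\sum_{n\le k<n'}\theta_k\ell(u_k)=o(1)$, and passing to the limit in Riemann sums gives
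$$\int_0^T\ell(\operatorname{pr}U_tz)\,dt=0\quad\text{for every }T.$$
Hence $\operatorname{pr}U_tz\in\Lambda$ for all $t\ge0$, which means $z\in\mathcal R$. By invariance, $\operatorname{dist}(\zeta_n,\mathcal R)=\operatorname{dist}(z_n,\mathcal R)\to0$.

(ii) In (11), take $\xi$ to be the point of $\mathcal R$ nearest to $\zeta_n$.

(iii) We have
$$e^{\mathrm i\sigma t_{k+1}}-e^{\mathrm i\sigma t_k}=\mathrm i\sigma\theta_ke^{\mathrm i\sigma t_k}+O(\theta_k^2),$$
so the partial sums of $\theta_ke^{\mathrm i\sigma t_k}$ are bounded. Abel's inequality gives $\sum_{k=n}^me^{\mathrm i\sigma t_k}/k=O(1/(n\theta_n))=o(1)$.

Cut $[n,Tn]$ into intervals whose endpoints have ratio about $1+\eta$, and freeze $\zeta_k$ on each of them using (ii). Letting $n\to\infty$ and then $\eta\to0$ proves the first claim. For the second, apply the first claim and Abel's inequality on $[n/T,n]$. The earlier indices contribute $O(1/T)$, and $T$ is arbitrary. ∎

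Let $\bar\zeta(\log n)$ be the point of $\mathcal R$ nearest to $\zeta_n$, and interpolate linearly.

**Proposition 5.6** [APT]. *Almost surely, $\bar\zeta$ is an asymptotic pseudotrajectory of (5).*

**Proof.** By Lemma 5.5(i) and (ii), every sequence of shifts tending to infinity has a subsequence converging locally uniformly to a continuous curve $\zeta(\cdot)$ in $\mathcal R$.

The $i$th complex coordinate of $U_{-t_k}B(z_k)$ is
$$\kappa\zeta_k^{(i)}-\frac{c+c_*}2e^{-2\mathrm i\sigma_it_k}\,\overline{\zeta_k^{(i)}}-c\langle f_i,x^*\rangle e^{-\mathrm i\sigma_it_k}.$$
When (10) is summed over a bounded interval of logarithmic time, the two oscillating terms vanish in the limit by Lemma 5.5(iii). So does the contribution orthogonal to $V$, because $u_k^\perp\to0$. Therefore, for $\tau\le\tau'$,

$$
\|\zeta(\tau')-\xi\|^2\le\|\zeta(\tau)-\xi\|^2+2\kappa\int_\tau^{\tau'}\langle\zeta(q),\zeta(q)-\xi\rangle\,dq .\tag{12}
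$$

This holds for a dense set of $\xi$, and hence for all $\xi\in\mathcal R$.

Take $\xi=\zeta(\tau)$ and put $\eta=\max_{[\tau,\tau']}\|\zeta-\xi\|$. Then $\eta^2\le K(\tau'-\tau)\eta$, so $\zeta$ is Lipschitz. At a point of differentiability, (12) gives $\langle\kappa\zeta-\dot\zeta,\xi-\zeta\rangle\le0$ for all $\xi\in\mathcal R$. This is (5). ∎

### 5.4 The amplitude does not vanish

**Proposition 5.7** [nonconvergence]. *If $\kappa\ge0$, the event $\Omega_0=\{\zeta_n\to0\}$ has probability zero.*

**Proof.** Suppose that $\mathbb P(\Omega_0)>0$.

*Step 1: the motion transverse to $E$ is negligible.* Apply (9) with $x_k=X_k-u_k^\perp$ and $y_k=Y_k$. On $\Omega_0$ we eventually have $Pu_k\in\Lambda$, and then
$$L(X_k,Y_k)-L(x_k,Y_k)=\ell(u_k)+\langle Y_k-y^*,C_\mu u_k^\perp\rangle .$$
Using (B5)(iii), $Y_k\to y^*$ and $1/k=o(a(k))$, we get for large $k$

$$
\|u_{k+1}^\perp\|^2\le\|u_k^\perp\|^2-a(k)\ell(u_k)+e_k .\tag{13}
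$$

Hence $\sum a(k)\ell(u_k)<\infty$ on $\Omega_0$.

The series $\sum(k+1)^\nu e_k$ also converges there. Its martingale part has conditional variances
$$O(k^{2\nu}a(k)^2\|u_k^\perp\|^2)=O(a(k)\ell(u_k)),$$
because $2\nu\le\alpha$. Its other part converges by summation by parts, since the tails of $\sum e_k'$ are $O(n^{-2\nu})$.

Multiply (13) by $(k+1)^\nu$ and sum. The extra terms $O(k^{\nu-1}\|u_k^\perp\|^2)$ are $o(k^\nu a(k)\ell(u_k))$. So $\sum k^\nu a(k)\ell(u_k)<\infty$, and

$$
\sum_{k\ge n}a(k)\ell(u_k)=o(n^{-\nu})\quad\text{a.s. on }\Omega_0 .\tag{14}
$$

*Step 2: a linear recursion.* The function $J_\mu$ is affine on $\lambda(y^*)$ and every $\mu(s)$ is positive. So each convex function $J(\cdot,s)$ is affine there. Let $j(s)$ be its slope in the direction $f_1$. Since $L(\cdot,y^*)$ is constant on $\lambda(y^*)$,
$$\sum_s\mu(s)j(s)+\langle y^*,C_\mu f_1\rangle=0 .$$
For $\|u\|\le r_0/2$ and $g\in\partial J(x^*+u,s)$, comparison with the point $x^*+Pu$ gives
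$$\pm\tfrac{r_0}2\langle g,f_1\rangle\le J(x^*+u\pm\tfrac{r_0}2f_1,s)-J(x^*+u,s)\le\pm\tfrac{r_0}2j(s)+K\|u^\perp\| .$$
Thus $\langle g,f_1\rangle=j(s)+O(\ell(u))$.

Put $\chi_k=z_k^{(1)}$, and identify $\mathbb C$ with $\mathbb R^2$. On $\Omega_0$, for large $k$, recursion (4) yields

$$
\chi_{k+1}=T_k\chi_k-\frac ck\langle f_1,x^*\rangle-a(k)\langle f_1,M_{k+1}\rangle+\phi_k(S_k)+O(a(k)\ell(u_k)).\tag{15}
$$

Here $T_k$ is the deterministic real-linear map
$$T_k(p,q)=\Big(\big(1-\tfrac ck\big)p-\sigma_1\theta_kq,\ \ \tfrac{h_k}{h_{k+1}}(q+\sigma_1\theta_kp)\Big),$$
and $\phi_k$ is the function
$$s\mapsto-a(k)\big[j(s)+\langle Y_k,C(s)f_1\rangle\big]+\mathrm i\,\frac{b(k)}{h_{k+1}}\langle f_1',C(s)X_k-w(s)\rangle$$
minus its $\mu$-mean. It satisfies the hypotheses of Lemma 5.1 with $\iota=0$. Let $D_{k+1}$ be the corresponding martingale difference.

*Step 3: growth of the linear part.* For $\chi=(p,q)$ and $(p',q')=T_k\chi$, direct expansion gives
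$$
\begin{aligned}
p'^2+q'^2&=\Big(1+\frac{2\kappa}k\Big)|\chi|^2+\frac{c+c_*}k(q^2-p^2)+O(\theta_k^2)|\chi|^2,\\
p'q'&=pq+\sigma_1\theta_k(p^2-q^2)+O(1/k)|\chi|^2 .
\end{aligned}
$$
Let $\eta_k=(c+c_*)/(\sigma_1k\theta_k)$, which is a multiple of a negative power of $k$. Put $Q_k(\chi)=|\chi|^2+\eta_kpq$. The terms in $p^2-q^2$ cancel, and for large $k$
$$Q_{k+1}(T_k\chi)=\Big(1+\frac{2\kappa}k+O(\theta_k^2+\eta_k/k)\Big)Q_k(\chi).$$
The errors are summable. So for a large deterministic $n_0$, the maps $\Psi_k=(T_k\cdots T_{n_0})^{-1}$ exist and satisfy

$$
K^{-1}k^{-\kappa}|\chi|\le|\Psi_k\chi|\le Kk^{-\kappa}|\chi|,\qquad\|\Psi_{k+1}-\Psi_k\|\le Kk^{-\kappa}\theta_k,\tag{16}
$$

with $K$ deterministic.

*Step 4: convergence would make the future noise predictable.* Put
$$\Delta_{k+1}=D_{k+1}\mathbf 1\{\|X_k-x^*\|+\|Y_k-y^*\|\le1\}-a(k)\langle f_1,M_{k+1}\rangle,$$
and
$$Z_n=n^{\kappa+\nu}\sum_{k\ge n}\Psi_k\Delta_{k+1}.$$
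On $\Omega_0$ the indicator is eventually $1$. Also $\Psi_k\chi_{k+1}\to0$ there, since $\kappa\ge0$.

Multiply (15) by $\Psi_k$ and sum over $k\ge n$. Use (14), and apply Lemma 5.1 to $\Psi_k\phi_k$ with $\iota=\kappa$. The deterministic series $\sum\frac ck\Psi_k\langle f_1,x^*\rangle$ converges, because all the other series converge on an event of positive probability. We obtain

$$
Z_n-\widehat Z_n\to0\quad\text{a.s. on }\Omega_0,\tag{17}
$$

where
$$\widehat Z_n=n^{\kappa+\nu}\Big(\sum_{k\ge n}\frac ck\Psi_k\langle f_1,x^*\rangle-\Psi_{n-1}\chi_n\Big)$$
is $\mathscr F_n$-measurable.

The first summand of $\Delta_{k+1}$ is bounded by a deterministic multiple of $a(k)$. By (B3), it is conditionally independent of the second. Hence (16) and Section 2.2 give deterministic $\delta,K>0$ with
$$\mathbb E[Z_n\mid\mathscr F_n]=0,\qquad\mathbb E[|Z_n|^2\mid\mathscr F_n]\ge\delta,\qquad\mathbb E[|Z_n|^4\mid\mathscr F_n]\le K .$$

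Let $A_n=\{|Z_n-\widehat Z_n|^2\ge\delta/2\}$. The Paley–Zygmund inequality gives a deterministic $\delta'>0$ such that
$$\mathbb P(A_n\mid\mathscr F_n)\ge\frac{(\delta+|\widehat Z_n|^2)^2}{32(K+|\widehat Z_n|^4)}\ge\delta' .$$
Since $\mathbb P(\Omega_0\mid\mathscr F_n)\to\mathbf 1_{\Omega_0}$ in $L^1$, it follows that $\liminf\mathbb P(A_n\cap\Omega_0)\ge\delta'\mathbb P(\Omega_0)>0$. This contradicts (17). ∎

### 5.5 Characterization of limit sets

**Proof of Theorem 3.1.** The bound on $Y_n-y^*$ is Lemma 5.3. Let $\mathcal L\subseteq\mathcal R$ be the limit set of $\zeta_n$. We first show that the limit set of $z_n$ is $G\mathcal L$.

One inclusion follows from compactness of $G$. For the other, let $\zeta_{n_j}\to\xi$, and pass to a subsequence with $U_{t_{n_j}}\to U\in G$. Given $t\ge0$, let $m_j$ be the first index with $t_{m_j}\ge t_{n_j}+t$. Then $m_j/n_j\to1$, so Lemma 5.5(ii) gives $z_{m_j}\to U_tU\xi$. These points are dense in $G\xi$.

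(i) Here $\kappa<0$. Proposition 5.6 and Lemma 4.2(i) give $\zeta_n\to0$.

(ii) By Proposition 5.7, $\mathcal L$ contains some $\xi\ne0$. For an index $i$ with $\xi^{(i)}\ne0$, the limit points of $z_n^{(i)}$ include the circle of radius $|\xi^{(i)}|$. Taking real and imaginary parts proves the two claims.

(iii) Propositions 5.6 and 5.7 and Lemma 4.2(ii) give $\mathcal L\subseteq\partial\mathcal R$. Lemma 4.1(i) then gives the boundary limit point, and also $\liminf\|\zeta_n\|\ge r_0$. Finally,
$$\|u_k\|^2=\tfrac12\|\zeta_k\|^2+\tfrac12\operatorname{Re}\sum_ie^{2\mathrm i\sigma_it_k}\big(\zeta_k^{(i)}\big)^2+o(1).$$
The oscillating sum averages to zero by Lemma 5.5(iii).

(iv) By Lemma 4.2(iii) and Proposition 5.7, $r(\zeta_n)$ converges to a critical $r\ne0$. Lemma 4.1(ii) gives $\operatorname{pr}(G\mathcal L)=\operatorname{Box}(r)$.

For the empirical law, consider a monomial $F(z)=\prod_i(z^{(i)})^{j_i}(\overline{z^{(i)}})^{j_i'}$. Then $F(z_k)=F(\zeta_k)e^{\mathrm i\sigma t_k}$ with $\sigma=\sum_i(j_i-j_i')\sigma_i$. If $j\ne j'$, then $\sigma\ne0$ by (B6), and the averages of $F(z_k)$ tend to zero. If $j=j'$, then $F(z_k)\to\prod_ir_i^{2j_i}$.

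These limits are the moments of $(r_ie^{\mathrm i\varphi_i})_i$. Since $z_k$ is bounded and $u_k^\perp\to0$, the Stone–Weierstrass theorem completes the proof. ∎

## 6 Application: polyhedral problems and sharpness of the limit set theorem

### 6.1 Generic polyhedral problems

Let each $J^0(\cdot,s)$ be coercive and a maximum of finitely many affine functions. As in [21], we also consider the penalized objective

$$
J(x,s)=J^0(x,s)+\frac\rho2\max\{\|x\|^2-R^2,0\},\qquad\rho>0 .\tag{18}
$$

**Proposition 6.1** [genericity]. *Suppose that $J^0_\mu$ has a unique minimizer and $1\le d_2\le d_1$. For Lebesgue almost every $(C_\mu,w_\mu)$, assumptions (B5) and (B6) hold for $J=J^0$. They also hold for (18), with the same $\mathcal A$, for all sufficiently large $R$. For every critical $r\ne0$, $\operatorname{Box}(r)$ is maximal under inclusion among the boxes $\operatorname{Box}(r')\subseteq\Lambda$.*

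**Proof.** Call a nonempty set of the form $\arg\min(J^0_\mu+\langle g,\cdot\rangle)$ a *cell*. There are finitely many cells, and each is a polyhedron on which $J^0_\mu$ is affine. For a cell $F$, let $E_F$ be its direction space, $P_F$ the projection onto $E_F$, and $g_F\in E_F$ the slope of $J^0_\mu$ on $F$.

Almost every $C_\mu$ has rank $d_2$ and the following properties.

- (a) If $\dim F>d_2$, then $P_FC_\mu^T$ is injective, and its range contains $g_F$ only if $g_F=0$.
- (b) If $\dim F=d_2$, then $C_\mu|_{E_F}$ is invertible and its singular values are independent over $\mathbb Q$. None of its right singular vectors is orthogonal to a facet normal of $F$.

Indeed, these properties have probability one for a standard Gaussian matrix. Its restriction to $E_F$ is again standard Gaussian, has singular values with a joint density, and has a law invariant under rotations of $E_F$.

Fix such a $C_\mu$. Almost every $w_\mu$ lies outside the images under $C_\mu$ of all faces of cells of dimension less than $d_2$. Fix such a $w_\mu$.

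Linear programming duality provides a saddle point $(x^*,y^*)$. The cell $F=\lambda(y^*)$ satisfies $P_FC_\mu^Ty^*=-g_F$. If $\dim F>d_2$, then (a) forces $y^*=0$. But then $F=\arg\min J^0_\mu$ is a point, a contradiction. By the choice of $w_\mu$, we conclude that $\dim F=d_2$ and that $x^*$ is in the relative interior of $F$. With (b), this gives (B5)(i) and (ii).

Hoffman's bound [14] says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Applied to the affine pieces of $\ell$, it gives $\ell(u)\ge\gamma\operatorname{dist}(u,\Lambda)$. This implies (B5)(iii).

Write $\Lambda=\{u\in E:\langle\mathbf n_j,u\rangle\le1\text{ for all }j\}$, with one inequality for each facet. Then
$$\mathcal A=\Big\{r\ge0:\sum_i|\langle\mathbf n_j,f_i\rangle|\,r_i\le1\text{ for all }j\Big\}.$$
This set is bounded by Lemma 4.1(i), so (B6) holds. At a critical $r\ne0$, one of these inequalities is tight, since otherwise $r$ could be scaled up. All its coefficients are positive by (b), so no $r_i$ can be increased.

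Finally, take $R>\|x^*\|+\max_{r\in\mathcal A}\|r\|$. The penalty replaces $F$ by its intersection with the ball of radius $R$, and it can only increase $\ell$. It leaves $E$ and $\mathcal A$ unchanged. ∎

**Proposition 6.2** [stability]. *Assume (B1)–(B3). Suppose that $C(s)=C$ does not depend on $s$ and has rank $d_2$. Suppose also that, for some $\rho>0$, the quantity $\|g-\rho x\|$ is bounded over all $x$, $s$ and $g\in\partial J(x,s)$. Then (B4) holds.*

The proof is in Appendix B. Objective (18) satisfies the subgradient condition. So, for a state-independent constraint matrix, Theorem 3.1 applies to the generic penalized problem with no stability assumption.

With one constraint, $\mathcal A=[0,r_0]$, and its only nonzero critical point is $r_0$. For $c<c_*$, the limit set is then the largest segment in $\lambda(y^*)$ centered at $x^*$. In the example of the introduction, $y^*=-\frac12$ and $\lambda(y^*)=[0,R]\times\{0\}$. Assumption (B5) holds with $\gamma=\frac12$, and $r_0=1$. This gives the limit set $[0,2]\times\{0\}$.

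### 6.2 The limit set theorem is attained

Take $d_1=d_2=d$, a single Markov state, and

$$
J(x)=\frac12\sum_{i=1}^d\big(\max\{|x_i|-1,0\}\big)^2,\qquad C=\operatorname{diag}(\sigma_1,\dots,\sigma_d),\qquad w=0,\tag{19}
$$

where the $\sigma_i>0$ are independent over $\mathbb Q$. The drifts are single-valued and Lipschitz, and $(0,0)$ is the unique saddle point.

**Theorem 6.3** [sharpness]. *For (19), assume (B2) with $c=0$ and $a_0,b_0\le1$, and assume (B3). Then the hypotheses of (2) in [21] hold with $\mathcal Y=\{0\}$. From every initial point, the limit set of $(X_n,Y_n)$ is almost surely the whole of*
$$\bigcup_{y\in\mathcal Y}\lambda(y)\times\{y\}=[-1,1]^d\times\{0\}.$$

**Proof.** Stability follows from Proposition 6.2 with $\rho=1$. The drift, step size and noise conditions of [21] are immediate.

The $i$th factor of $\lambda(y)$ is $[-1,1]$ if $y_i=0$, and $\{-\operatorname{sgn}y_i-\sigma_iy_i\}$ otherwise. So $\lambda$ has closed graph and linear growth, and $\lambda(y)$ globally attracts the faster gradient flow. The Lyapunov stability condition (A11) of [21] holds because $L(x,y)-\min L(\cdot,y)$ is continuous, is nonincreasing along that flow, and vanishes exactly on the graph of $\lambda$. The slower DI is $\dot y\in C\lambda(y)$, for which $\{0\}$ is globally attracting.

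Assumptions (B5) and (B6) hold with $E=\mathbb R^d$ and $\mathcal A=[0,1]^d$. By Theorem 3.1(iv), the primal limit set is $\operatorname{Box}(r)$ for some $r$. Each coordinate pair is itself a recursion of the form (4), with one constraint and $r_0=1$. Applying the theorem to each pair gives $r_i=1$ for every $i$. ∎

The next result shows that nonconvergence is not peculiar to power law step sizes.

**Proposition 6.4** [arbitrary step sizes]. *Consider (19) with $d=1$, $\sigma_1=1$ and $\epsilon(n)=0$. Assume (B3), and suppose that $M_n$ has a density. Let $a(n)$ and $b(n)$ be any positive deterministic sequences with $a(n)\to0$, $\sum a(n)=\infty$ and $b(n)/a(n)\to0$. Then almost surely $|X_n|>1$ infinitely often.*

**Proof.** Otherwise, for some $N\ge3$, the event $\{|X_n|\le1\text{ for all }n\ge N\}$ has positive probability. On this event the recursion is linear from time $N$ on.

The variable $Y_N$ is $\mathscr F_{N-1}$-measurable and has a conditional density given $\mathscr F_{N-2}$. The variable $X_N$ has a conditional density given $\mathscr F_{N-1}$. So $(X_N,Y_N)$ has a density, and it is independent of the later noise.

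For fixed later noise, consider the initial values at time $N$ for which the linear recursion has bounded first coordinate. They form an affine subspace or the empty set. By Fubini's theorem, this set is the whole plane for some noise sequence. Taking differences, every solution of
$$p_{n+1}=p_n-a(n)q_n,\qquad q_{n+1}=q_n+b(n)p_n$$
has $\sup_n|p_n|<\infty$.

On a block starting at $n$ on which the $a(k)$ sum to between $T$ and $T+1$, the variable $q$ changes by $o(1)$. Hence $T|q_n|\le2\sup_k|p_k|+o(1)$. Since $T$ is arbitrary, $q_n\to0$.

The determinant of two independent solutions therefore tends to zero. But each step multiplies it by $1+a(n)b(n)>1$, a contradiction. ∎

## 7 Conclusions and directions for future work

The set in the limit theorem of [21] can be the exact limit set, even for a smooth convex problem with a unique solution. For generic polyhedral problems, under (B1)–(B4), the unregularized primal iterates fill an inscribed box. Within the family $a(n)\epsilon(n)=c/n$, convergence is restored exactly when $c>(\beta-\alpha)/2$.

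Three questions remain open.

1. We identify the box when there is one constraint, and in the product example (19). In general we place it in a finite list. We expect that only local maximizers of the diagonal occur with positive probability, but we have not proved this.
2. If the Lagrangian grows quadratically transverse to $E$, then (B5)(iii) fails. The transverse coordinates can then damp the oscillation, and the mean field should acquire a further term.
3. Proposition 6.4 allows irregular step sizes but does not identify the limit set. It would be useful to know for which schedules Theorem 3.1(iv) remains true.

## Appendix A. Proof of Lemma 5.1

By irreducibility, $I-\Pi_x+\mathbf 1\mu$ is invertible, and its inverse is locally Lipschitz in $x$. Applying $\mu$ to the equation defining $\psi_k$ gives $\mu\psi_k=0$. Hence $\psi_k-\Pi_{X_k}\psi_k=\phi_k$. The claims about $D_{k+1}$ follow from (B1). Moreover,
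$$\phi_k(S_k)-D_{k+1}=\big[\psi_k(S_k)-\psi_{k+1}(S_{k+1})\big]+(\psi_{k+1}-\psi_k)(S_{k+1}).$$
The bracket telescopes, with tail $O(n^{-\iota}a(n))$. By (B4), the last term is
$$O\big(\|\phi_{k+1}-\phi_k\|+\|\phi_k\|\,\|X_{k+1}-X_k\|\big)=O(k^{-\iota}\omega_k).$$
Both tails are $O(n^{-\iota-2\nu})$. ∎

## Appendix B. Proof of Proposition 6.2

The series $\sum a(j)M_{j+1}$ converges a.s. On such a sample path, put
$$\eta_k=X_k-\sum_{j\ge k}a(j)M_{j+1}+\rho^{-1}C^TY_k .$$
Recursion (4) gives
$$
\begin{aligned}
\eta_{k+1}&=(1-\rho a(k))\eta_k+O(a(k))+O\big((b(k)+1/k)(\|\eta_k\|+\|Y_k\|)\big),\\
Y_{k+1}&=(I-\rho^{-1}b(k)CC^T)Y_k+O\big(b(k)(1+\|\eta_k\|)\big).
\end{aligned}
$$
The implied constants do not involve any bound on the iterates. Since $CC^T$ is positive definite, there are $\delta,K>0$ and $\delta_k\to0$ such that, for large $k$,
$$
\begin{aligned}
\|\eta_{k+1}\|&\le(1-\rho a(k))\|\eta_k\|+a(k)\big(K+\delta_k(\|\eta_k\|+\|Y_k\|)\big),\\
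\|Y_{k+1}\|&\le(1-\delta b(k))\|Y_k\|+Kb(k)(1+\|\eta_k\|).
\end{aligned}
$$
Choose $k_0$ beyond which these inequalities hold, both leading coefficients are nonnegative, and $\delta_k(1+2K/\delta)\le\rho/2$. For every $R'\ge\max\{1,2K/\rho\}$, the region
$$\|\eta\|\le R',\qquad\|Y\|\le2KR'/\delta$$
is then preserved from time $k_0$ on. Choose $R'$ so large that this region contains $(\eta_{k_0},Y_{k_0})$. ∎
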